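\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\op}{\mathrm{op}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Pk}{\mathcal{P}_{[k]}}
\newcommand{\Qk}{\mathcal{Q}_{[k]}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\zerok}{\mathbf{0}_{[k]}}
\newcommand{\onek}{\mathbf{1}_{[k]}}

\title[Improved inequalities between tensor unfoldings]{Improved Operator Norm Inequalities between Tensor Unfoldings}
\author{Claude}
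\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Wang, Dao Duc, Fischer and Song showed that the $l^p$ operator norms of two unfoldings of a real order-$k$ tensor with $N$ entries have ratio at most $N^{|1/p-1/2|}\Delta^{1/2}$, where $\Delta$ is a product of dimensions determined by the two partitions. For every pair of partitions, we lower this bound to $\Delta^{1-1/p}$ when $p\le2$ and to $O_k(\Delta^{1/2})$ when $p\ge2$. For $p\le k/(k-1)$ the new constant is exactly optimal for every pair. For all $p$, including the spectral norm, it is optimal up to logarithmic factors, at fixed order, whenever one of the two partitions has at most two blocks of size three or more. This covers any matricization against any other unfolding, and all pairs when $k\le8$. The proof uses a new bound on the spectral norms of products of independent random tensors. We deduce that for $k\le8$ the pairwise inequalities describe all possible norm landscapes, up to logarithmic factors. For nonnegative tensors and $p=2$, we find the optimal constant for every pair within a factor $2^{k/2}$.
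\end{abstract}

\maketitle

\section{Introduction}

Many procedures for higher-order data start by grouping the modes of a tensor, so that it can be handled as a matrix or as a tensor of lower order. Guarantees for such procedures are often stated in an operator norm, and this norm depends on the grouping. To transfer a guarantee from one unfolding to another, one needs the largest possible ratio between their norms.

Wang, Dao Duc, Fischer and Song~\cite{WDFS} indexed the unfoldings of an order-$k$ tensor $\cA$ by the partitions of $[k]=\{1,\dots,k\}$. Their main results \cite[Theorems 4.8 and 4.16]{WDFS} can be written as
\begin{equation}\label{eq:old}
\norm{\operatorname{Unfold}_\tau(\cA)}_p\le N^{|1/p-1/2|}\,\Delta^{1/2}\,\norm{\operatorname{Unfold}_\pi(\cA)}_p .
\end{equation}
Here $N$ is the number of entries of $\cA$, and $\Delta=\Delta(\pi,\tau)$ is the product of dimensions given in Definition~\ref{def:delta}. For $p=2$ they gave examples of equality for a single merge and for one pair at $k=4$.

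Later work has concentrated on comparable partitions. The ratio between the Frobenius and spectral norms has the order given by \eqref{eq:old} \cite{LNSU,KT}, and it equals that bound exactly when an orthogonal tensor of the given format exists \cite{LNSU}. The same ratio for nonnegative tensors was found by Cao, He, Li and Wang~\cite{CHLW}. For general $p$, Chen and Li~\cite{CL} compared a tensor with its matrix unfoldings and slices. The comparison with the vectorization is a Hardy--Littlewood type inequality, whose sharpness is proved with random sign tensors \cite{AP,PSS}.

Incomparable partitions raise a further difficulty. The natural extremal tensor is an outer product with one factor for each block of $\tau$, but a test vector for $\pi$ can couple several factors. The spectral norm is far from multiplicative under such couplings \cite{HW,ZCH}: for factors of unit Frobenius norm, the best general exponent in a multiplicative bound is $1/2$ \cite{GYZ}. Independent random factors are expected to behave better. Mori and Yoshida~\cite{MY} conjecture a formula for the spectral norm of a random tensor network whose open modes are split into three groups, and prove it for certain networks of at most three tensors.

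In this paper we show, for every pair of partitions, that the constant in \eqref{eq:old} can be replaced by
\[
\Delta^{1-1/p}\quad(1\le p\le2),\qquad\qquad \min\{\Delta,3^{k-1}\}^{1/2-1/p}\,\Delta^{1/2}\quad(2\le p\le\infty).
\]
The proof is short. It uses slicing, as in \cite{CL}, and Littlewood's classical averaging over signs. Most of our effort goes into the lower bounds, which hold for arbitrary dimensions. If $p\le k/(k-1)$, the constant is attained for every pair. For each $p$, it is attained up to a power of $\log(2N)$ and a factor depending on $k$, provided that the pair satisfies a condition we call admissibility. This condition holds for all pairs when $k\le8$, and for any $k$ when one of the two unfoldings is a matrix. In particular, the spectral inequality of \cite{WDFS} has the correct exponent for all admissible pairs. At $p=2$ we also refine its constant for every pair, and we obtain smaller powers of the dimensions for nonnegative tensors. We do not determine the optimal exponent for general tensors and all non-admissible pairs.

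Section~\ref{sec:notation} fixes the notation. Section~\ref{sec:main} proves the upper bounds and states the lower bounds, which are proved in Section~\ref{sec:extremal}. Section~\ref{sec:landscape} constructs tensors with prescribed unfolding norms and treats nonnegative tensors. Section~\ref{sec:discussion} describes what remains open.

\section{Tensor unfoldings and their operator norms}\label{sec:notation}

Fix $k\ge2$ and dimensions $d_1,\dots,d_k$. For $S\subseteq[k]$, let $d_S=\prod_{n\in S}d_n$ and $V_S=\bigotimes_{n\in S}\mathbb{R}^{d_n}$, with $d_\emptyset=1$ and $V_\emptyset=\mathbb{R}$. Throughout, $1\le p\le\infty$, $1/p+1/q=1$, and
\[
N=d_{[k]},\qquad L=\log_2(2N),\qquad \theta=\min\Big\{\frac12,\frac1q\Big\},\qquad \eta=\max\Big\{0,\frac12-\frac1p\Big\}.
\]
Thus $\theta+\eta=1/q$. We write $|\cdot|_p$ for the entrywise $l^p$-norm of an array and $\norm{\cdot}_\op$ for the largest singular value of a matrix. The notation $X\lesssim Y$ means that $X\le cY$ with $c$ depending only on $k$.

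Let $\Pk$ be the lattice of partitions of $[k]$. We write $\pi\le\tau$ if $\pi$ refines $\tau$, and $\pi\wedge\tau$ for the common refinement. The finest and coarsest partitions are $\zerok$ and $\onek$.

\begin{defn}
For $\pi\in\Pk$, $S\subseteq[k]$ and $\cA\in V_S$, let
\[
\norm{\cA}_{\pi,p}=\max\Big\{\Big\langle\cA,\bigotimes_{C\in\pi}x_C\Big\rangle\colon x_C\in V_{C\cap S},\ |x_C|_p\le1\Big\}.
\]
We abbreviate the spectral norm $\norm{\cA}_{\pi,2}$ to $\norm{\cA}_\pi$.
\end{defn}

For $S=[k]$, this is the norm $\norm{\operatorname{Unfold}_\pi(\cA)}_p$ of \cite{WDFS}. Since $|x\otimes y|_p=|x|_p|y|_p$, it is nondecreasing in $\pi$. By the duality of $l^p$ and $l^q$,
\begin{equation}\label{eq:product}
\Big\|\bigotimes_{B\in\tau}\cT_B\Big\|_{\tau,p}=\prod_{B\in\tau}|\cT_B|_q\qquad\text{for all }\cT_B\in V_B.
\end{equation}
A superscript $\mathbb{C}$ indicates that complex test vectors are allowed, with the modulus of the pairing being maximized. A complex unit vector $u+iv$ has $|u|_2+|v|_2\le\sqrt2$, so every real tensor satisfies
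\begin{equation}\label{eq:complex}
\norm{\cA}_\pi\le\norm{\cA}^{\mathbb{C}}_\pi\le2^{|\pi|/2}\norm{\cA}_\pi.
\end{equation}

For tensors of signs, a standard argument transfers spectral bounds to all $p$.

\begin{prop}[$l^p$-norms of sign tensors]\label{prop:sign}
If all entries of $\cA\in V_S$ are $\pm1$, then
\[
\frac{\norm{\cA}_{\pi,p}}{|\cA|_q}\le2^{k/2}\left(\frac{\norm{\cA}_\pi}{|\cA|_2}\right)^{2\theta}.
\]
\end{prop}

\begin{proof}
We have $|\cA|_q=d_S^{1/q}$ and $|\cA|_2=d_S^{1/2}$. For $p\ge2$, H\"older's inequality gives $\norm{\cA}_{\pi,p}\le d_S^{1/2-1/p}\norm{\cA}_\pi$, which suffices. For $p\le2$, put $\lambda=2/q$, so that $1/p=(1-\lambda)+\lambda/2$. The multilinear Riesz--Thorin theorem \cite[Theorems 4.4.1 and 5.1.1]{BL} gives
\[
\norm{\cA}^{\mathbb{C}}_{\pi,p}\le\big(\norm{\cA}^{\mathbb{C}}_{\pi,1}\big)^{1-\lambda}\big(\norm{\cA}^{\mathbb{C}}_{\pi,2}\big)^{\lambda}.
\]
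Now use $\norm{\cA}^{\mathbb{C}}_{\pi,1}=|\cA|_\infty=1$ and \eqref{eq:complex}.
\end{proof}

\section{Improved inequalities on the partition lattice}\label{sec:main}

\begin{defn}\label{def:delta}
Let $\pi,\tau\in\Pk$. The \emph{pieces} of a nonempty set $B\subseteq[k]$ are its nonempty intersections with the blocks of $\pi$. Let $m_B$ be the number of pieces, and let $M_B=\max_{C\in\pi}d_{B\cap C}$. Define
\[
\Delta(\pi,\tau)=\prod_{B\in\tau}\frac{d_B}{M_B},\qquad
\rho_p(B,\pi)=\max_{0\ne\cT\in V_B}\frac{|\cT|_q}{\norm{\cT}_{\pi,p}},\qquad
K_p(\pi,\tau)=\max_{0\ne\cA\in V_{[k]}}\frac{\norm{\cA}_{\tau,p}}{\norm{\cA}_{\pi,p}}.
\]
\end{defn}

In the notation of \cite{WDFS}, $\Delta(\pi,\tau)=\dim(\cA)/\dim_{\cA}(\tau,\pi)$. The best two-sided comparison of two unfoldings is given by $K_p(\pi,\tau)$ and $K_p(\tau,\pi)$, so it is enough to study $K_p$. As in \cite{WDFS}, we move through the lattice by merging blocks.

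\begin{lem}[Merging]\label{lem:merge}
Suppose that $\omega'$ is obtained from $\omega\in\Pk$ by merging some blocks into one block $B$. Then $\norm{\cA}_{\omega',p}\le\rho_p(B,\omega)\norm{\cA}_{\omega,p}$ for every $\cA\in V_{[k]}$.
\end{lem}

\begin{proof}
Choose vectors $x_C$, $C\in\omega'$, attaining $\norm{\cA}_{\omega',p}$. Contract $\cA$ with all of them except $x_B$ to obtain $\cT\in V_B$. Then $|\cT|_q=\norm{\cA}_{\omega',p}$ and $\norm{\cT}_{\omega,p}\le\norm{\cA}_{\omega,p}$.
\end{proof}

\begin{lem}[One-step inequality for $l^p$]\label{lem:onestep}
If $B$ is the union of two blocks of $\omega$, of dimensions $a\le b$, then $\rho_p(B,\omega)\le a^\theta\min\{a,3\}^\eta$.
\end{lem}

\begin{proof}
View an element of $V_B$ as an $a\times b$ matrix $X$. Its operator norm is $\nu=\max_{|x|_p\le1}|X^Tx|_q$. Each row has $l^q$-norm at most $\nu$, so $|X|_q\le a^{1/q}\nu=a^{\theta+\eta}\nu$. It remains to prove $|X|_q\le3^\eta a^{1/2}\nu$ for $p>2$. In this case $1\le q<2$ and $\eta=1/q-1/2$.

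Let $\varepsilon$ be uniform on $\{\pm1\}^a$. For $z\in\mathbb{R}^a$ we have $\E\langle\varepsilon,z\rangle^2=|z|_2^2$ and $\E\langle\varepsilon,z\rangle^4\le3|z|_2^4$. H\"older's inequality between the moments of orders $q$ and $4$ therefore gives
\[
\big(\E|\langle\varepsilon,z\rangle|^q\big)^{1/q}\ge3^{-\eta}|z|_2\ge(3a)^{-\eta}|z|_q .
\]
Summing $q$th powers over the columns $z$ of $X$, we obtain
\[
(3a)^{-\eta}|X|_q\le\big(\E|X^T\varepsilon|_q^q\big)^{1/q}\le a^{1/p}\nu .
\]
The claim follows because $\eta+1/p=1/2$.
\end{proof}

\begin{thm}[$l^p$-norm inequalities]\label{thm:upper}
For all dimensions, all $1\le p\le\infty$ and all $\pi,\tau\in\Pk$,
\[
K_p(\pi,\tau)\le\prod_{B\in\tau}\rho_p(B,\pi)\le\Delta(\pi,\tau)^\theta\,\min\{\Delta(\pi,\tau),3^{k-1}\}^\eta .
\]
\end{thm}

\begin{proof}
Start from $\pi\wedge\tau$ and assemble the blocks of $\tau$ one at a time. By Lemma~\ref{lem:merge}, assembling $B$ multiplies the norm by at most $\rho_p(B,\pi)$. Since $\norm{\cA}_{\pi\wedge\tau,p}\le\norm{\cA}_{\pi,p}$, the first inequality follows.

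Let $M_B=n_1\ge\dots\ge n_{m_B}$ be the dimensions of the pieces of $B$. Merge the other pieces successively into the first. Lemmas~\ref{lem:merge} and~\ref{lem:onestep}, applied to tensors with mode set $B$, give
\begin{equation}\label{eq:rho}
\rho_p(B,\pi)\le\prod_{j=2}^{m_B}n_j^\theta\min\{n_j,3\}^\eta .
\end{equation}
As $B$ ranges over $\tau$, at most $k-1$ numbers $n_j$ occur in these products, and their product is $\Delta(\pi,\tau)$.
\end{proof}

\begin{rmk}\
\begin{enumerate}
\item[(a)] Since $\Delta\le N$, the bound never exceeds the constant in \eqref{eq:old}. It is smaller by a factor $(N\Delta)^{1/p-1/2}$ for $p<2$, and by at least $(N/3^{k-1})^{1/2-1/p}$ for $p>2$.
\item[(b)] For $p=2$, the number $1/\rho_2(B,\pi)$ is the best rank-one approximation ratio of the format $n_1\times\dots\times n_{m_B}$. By \cite{LNSU}, the middle term is strictly smaller than $\Delta^{1/2}$ unless each of these formats admits an orthogonal tensor. For instance, it is strictly smaller if some block has at least three pieces, all of the same dimension $n\notin\{1,2,4,8\}$.
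\end{enumerate}
\end{rmk}

The lower bounds depend on how the blocks of the two partitions intersect.

\begin{defn}[Admissible pairs]
Given $p$ and $\pi$, a block $B\in\tau$ is \emph{heavy} if $m_B>\max\{2,q\}$, and \emph{light} otherwise. The pair $(\pi,\tau)$ is \emph{admissible} for $p$ if at most two blocks of $\pi$ meet three or more heavy blocks.
\end{defn}

\begin{thm}[Sharpness]\label{thm:lower}
Let the dimensions be arbitrary, and let $h$ be the number of heavy blocks of $\tau$.
\begin{enumerate}
\item[(a)] If $p\le2$ and $h=0$, then $K_p(\pi,\tau)=\Delta(\pi,\tau)^{1-1/p}$.
\item[(b)] If $(\pi,\tau)$ is admissible for $p$, then
\[
L^{-h}\Delta(\pi,\tau)^\theta\lesssim K_p(\pi,\tau)\lesssim\Delta(\pi,\tau)^\theta .
\]
\item[(c)] Suppose that the blocks of $\tau$ can be listed as $B_1,\dots,B_r$ so that, for each $j$, at most two blocks of $\pi$ meet both $B_j$ and $B_1\cup\dots\cup B_{j-1}$. Then $K_2(\pi,\tau)=\prod_{B\in\tau}\rho_2(B,\pi)$.
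\end{enumerate}
\end{thm}

We prove this theorem in Section~\ref{sec:extremal}. To see its range, let $\Qk$ be the set of partitions with at most two blocks of size three or more. It contains $\zerok$, $\onek$ and all matricizations, and it equals $\Pk$ when $k\le8$.

\begin{cor}
If $p\le k/(k-1)$, then $K_p(\pi,\tau)=\Delta(\pi,\tau)^{1-1/p}$ for every pair. The estimate in Theorem~\ref{thm:lower}(b) holds for every $p$ if $\pi\in\Qk$, or $\tau\in\Qk$, or $\pi$ and $\tau$ are comparable.
\end{cor}

\begin{proof}
If $p\le k/(k-1)$, then $m_B\le k\le q$, so no block is heavy. If $\pi\in\Qk$, only two of its blocks can meet three disjoint sets. If $\tau\in\Qk$, then $h\le2$. If $\pi\le\tau$, each block of $\pi$ meets one block of $\tau$. If $\tau\le\pi$, then $h=0$.
\end{proof}

\begin{cor}[Bottom-up and top-down inequalities]
Let $d_1=\dots=d_k=d$, and let $\pi$ have $\ell$ blocks, the largest of size $b$. Then
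\[
\norm{\cA}_{\pi,p}\lesssim d^{\,\theta(k-\ell)}\norm{\cA}_{\zerok,p}
\qquad\text{and}\qquad
|\cA|_q\lesssim d^{\,\theta(k-b)}\norm{\cA}_{\pi,p}.
\]
Neither exponent of $d$ can be lowered, for any $p$ and $\pi$.
\end{cor}

\begin{proof}
Apply Theorem~\ref{thm:lower}(b) to the pairs $(\zerok,\pi)$ and $(\pi,\onek)$.
\end{proof}

The following example shows that part (c) needs a hypothesis. It also improves the spectral case of \eqref{eq:old}, for one family of pairs, by a factor exponential in the order.

\begin{exmp}\label{ex:grid}
Arrange $k=3r$ modes of dimension $d\ge2$ in a $3\times r$ array. Let $\pi$ consist of the rows and $\tau$ of the columns, so that $\Delta^{1/2}=d^r$. Consider a complex $d\times d\times d$ tensor $\cT$ with $|\cT|_2=1$, slices $T_a$, and complex spectral norm $\nu$. Put $T_x=\sum_ax_aT_a$, with $x$ uniform on the complex unit sphere. Then
\[
\frac{\nu^2}{d}\ge\E\operatorname{tr}\big[(T_xT_x^*)^2\big]
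=\frac{\operatorname{tr}\big[(\sum_aT_aT_a^*)^2\big]+\operatorname{tr}\big[(\sum_aT_a^*T_a)^2\big]}{d(d+1)}\ge\frac{2}{d^2(d+1)} .
\]
The proof of the first inequality in Theorem~\ref{thm:upper} is valid over $\mathbb{C}$. Together with \eqref{eq:complex}, it gives
\[
K_2(\pi,\tau)\le2^{3/2}\Big(\frac{d+1}{2d}\Big)^{r/2}d^{\,r}.
\]
For $d=2$ we have $\rho_2(B,\pi)=2$ \cite{LNSU}, so $K_2(\pi,\tau)<\prod_B\rho_2(B,\pi)$ once $r\ge8$.
\end{exmp}

\section{Extremal tensors and products of random tensors}\label{sec:extremal}

In view of \eqref{eq:product}, we look for outer products with small $\pi$-norm, and we build them one factor at a time. Let $B,R\subseteq[k]$ be disjoint, with $B\neq\emptyset$. We view $x_C\in V_{C\cap(B\cup R)}$ as a $d_{C\cap B}\times d_{C\cap R}$ matrix with rows $x_{C,i}\in V_{C\cap R}$. For $\cT\in V_B$ and $\cS\in V_R$,
\begin{equation}\label{eq:slice}
\Big\langle\cT\otimes\cS,\bigotimes_{C\in\pi}x_C\Big\rangle=\sum_{\mathbf{i}=(i_C)_{C\in\pi}}\cT_{\mathbf{i}}\,a_{\mathbf{i}},
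\qquad\text{where}\quad a_{\mathbf{i}}=\Big\langle\cS,\bigotimes_{C\in\pi}x_{C,i_C}\Big\rangle .
\end{equation}
The first lemma is a familiar consequence of the matrix case.

\begin{lem}\label{lem:two}
If at most two blocks of $\pi$ meet both $B$ and $R$, then $\norm{\cT\otimes\cS}_\pi=\norm{\cT}_\pi\norm{\cS}_\pi$.
\end{lem}

\begin{proof}
The case $|\pi|=1$ is clear. Otherwise, choose two blocks that include all those meeting both $B$ and $R$, and contract with unit vectors on the remaining blocks. The result is a Kronecker product $P\otimes Q$ of matrices with $\norm{P}_\op\le\norm{\cT}_\pi$ and $\norm{Q}_\op\le\norm{\cS}_\pi$. This proves the upper bound. Products of maximizing vectors give the lower bound.
\end{proof}

For light blocks and $p\le2$ we use convolution on a cyclic group. The argument combines Young's inequality with the slicing behind the multiplicativity theorem for nonnegative tensors in \cite{ZCH}. Cyclic tensors of order three are used for a related purpose in \cite{Pro}.

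\begin{lem}[Cyclic factors]\label{lem:cyclic}
If $p\le2$ and $m_B\le q$, there is a tensor $\cT\in V_B$ with $|\cT|_q=(d_B/M_B)^{1/q}$ such that $\norm{\cT\otimes\cS}_{\pi,p}\le\norm{\cS}_{\pi,p}$ for every $\cS\in V_R$.
\end{lem}

\begin{proof}
Let $m=m_B$, and let the pieces $B\cap C_1,\dots,B\cap C_m$ have dimensions $M_B=n_1\ge\dots\ge n_m$. For $0\le i_j<n_j$, set $\cT_{i_1\dots i_m}=1$ if $i_1+\dots+i_m\equiv0\pmod{M_B}$, and $0$ otherwise. There are $d_B/M_B$ ones, and each fiber contains at most one of them.

Take $|x_C|_p\le1$ for all $C$, and put $b_j(i)=|x_{C_j,i}|_p$, so that $|b_j|_p\le1$. By \eqref{eq:slice}, it suffices to show that $\sum_{\mathbf{i}}\cT_{\mathbf{i}}\prod_jb_j(i_j)\le1$. This is clear for $m=1$. For $m\ge2$, let $s=m/(m-1)$. The assumption $m\le q$ means that $s\ge p$, so $|b_j|_s\le1$. The arithmetic--geometric mean inequality and the property of the fibers give
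\[
\sum_{\mathbf{i}}\cT_{\mathbf{i}}\prod_{j}b_j(i_j)
\le\frac1m\sum_{l=1}^m\sum_{\mathbf{i}}\cT_{\mathbf{i}}\prod_{j\ne l}b_j(i_j)^s
\le\frac1m\sum_{l=1}^m\prod_{j\ne l}|b_j|_s^s\le1.\qedhere
\]
\end{proof}

For heavy blocks we use \emph{random sign tensors}, whose entries are independent and uniform on $\{\pm1\}$.

\begin{thm}[Products of independent tensors]\label{thm:random}
Let $\cH$ be a family of disjoint nonempty subsets of $[k]$, and suppose that at most two blocks of $\pi$ meet three or more members of $\cH$. If $\cE_B\in V_B$, $B\in\cH$, are independent random sign tensors, then
\[
\E\Big\|\bigotimes_{B\in\cH}\cE_B\Big\|_\pi\lesssim L^{|\cH|}\prod_{B\in\cH}M_B^{1/2}.
\]
\end{thm}

\begin{rmk}
Independence is essential. For the $3\times2$ array of Example~\ref{ex:grid}, the theorem gives a bound of order $L^2d$. If the two factors are equal, the test vectors $x_C=I_d/\sqrt d$ give the value $d^{3/2}$. This is the mechanism of \cite{HW}.
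\end{rmk}

We use two standard facts about independent uniform signs $\varepsilon=(\varepsilon_i)$. For fixed $a\times b$ matrices $F_i$, the matrix Khintchine inequality \cite[Theorem 4.1.1]{Tro} states that
\begin{equation}\label{eq:nck}
\E\Big\|\sum_i\varepsilon_iF_i\Big\|_\op\le\sqrt{2v\ln(a+b)},\qquad
v=\max\Big\{\Big\|\sum_iF_i^TF_i\Big\|_\op,\Big\|\sum_iF_iF_i^T\Big\|_\op\Big\}.
\end{equation}
If $g$ is convex and $w$-Lipschitz for the Euclidean norm, then \cite[Theorem 6.10]{BLM}, rescaled to $[-1,1]$, gives
\begin{equation}\label{eq:conc}
\mathbb{P}\{g(\varepsilon)>\E g(\varepsilon)+u\}\le e^{-u^2/(8w^2)}\qquad(u>0).
\end{equation}

\begin{lem}[One random factor]\label{lem:factor}
Fix $\cS\in V_R$ and two distinct blocks $C_1,C_2\in\pi$. For every other block $C$, fix $x_C\in V_{C\cap(B\cup R)}$ with $|x_C|_2\le1$. Let $\cE\in V_B$ be a random sign tensor, and let $F$ be the matrix obtained by contracting $\cE\otimes\cS$ with these vectors. Then
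\[
\E\norm{F}_\op\le\sqrt{2LM_B}\,\norm{\cS}_\pi .
\]
Moreover, for each $D\in\pi\setminus\{C_1,C_2\}$, the function $\cE\mapsto\norm{F}_\op$ is convex and has Lipschitz constant at most $\norm{x_D}_\op\norm{\cS}_\pi$.
\end{lem}

\begin{proof}
Let $x_{C_1},x_{C_2}$ be arbitrary unit vectors. For any block $D\in\pi$ and any $\mathbf{j}=(i_C)_{C\ne D}$, let $z_{\mathbf{j}}\in V_{D\cap R}$ be the contraction of $\cS$ with the rows $x_{C,i_C}$, $C\ne D$. Then $|z_{\mathbf{j}}|_2\le\norm{\cS}_\pi\prod_{C\ne D}|x_{C,i_C}|_2$, and hence
\begin{equation}\label{eq:z}
\sum_{\mathbf{j}}|z_{\mathbf{j}}|_2^2\le\norm{\cS}_\pi^2 .
\end{equation}

Write $F=\sum_{\mathbf{i}}\cE_{\mathbf{i}}F_{\mathbf{i}}$, with rows corresponding to $C_1$. Taking $D=C_1$, we have $F_{\mathbf{i}}x_{C_2}=e_{i_{C_1}}\otimes z_{\mathbf{j}}$. Thus
\[
\sum_{\mathbf{i}}|F_{\mathbf{i}}x_{C_2}|_2^2\le d_{C_1\cap B}\norm{\cS}_\pi^2\le M_B\norm{\cS}_\pi^2 .
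\]
Exchanging $C_1$ and $C_2$ shows that $v\le M_B\norm{\cS}_\pi^2$ in \eqref{eq:nck}. Since $\ln(a+b)\le L$, the first claim follows.

For $D\notin\{C_1,C_2\}$, \eqref{eq:z} shows that the coefficients in \eqref{eq:slice} satisfy
\[
\sum_{\mathbf{i}}a_{\mathbf{i}}^2=\sum_{\mathbf{j}}|x_Dz_{\mathbf{j}}|_2^2\le\norm{x_D}_\op^2\norm{\cS}_\pi^2 .
\]
The second claim follows, because $\norm{F}_\op$ is the maximum over $x_{C_1},x_{C_2}$ of the linear functions $\sum_{\mathbf{i}}\cE_{\mathbf{i}}a_{\mathbf{i}}$.
\end{proof}

The idea behind Theorem~\ref{thm:random} is that all but two of the test vectors are matrices joining two factors. A net for matrices of rank $r$ and larger side $n$ has logarithmic size of order $nr$. If the $r$ singular values are comparable, the squared Lipschitz constant in Lemma~\ref{lem:factor} gains a factor $1/r$, which cancels the dependence on $r$. We decompose all these matrices on a common scale $nr\approx2^t$, and let the matrix at the highest scale decide which factor supplies the randomness. Conditioning on all but one tensor also appears in \cite{MY}. The balance between entropy and concentration is analogous to that for sparse vectors in \cite{NDT}, and nets of low-rank matrices are used in \cite{CP}.

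\begin{proof}[Proof of Theorem~\ref{thm:random}]
Put $\cA=\bigotimes_{B\in\cH}\cE_B$, and let $\cS_B$ be this product with the factor $\cE_B$ omitted. We prove that, for $\cH\ne\emptyset$,
\begin{equation}\label{eq:rec}
\E\norm{\cA}_\pi\lesssim L\max_{B\in\cH}M_B^{1/2}\,\E\norm{\cS_B}_\pi .
\end{equation}
The hypothesis passes to subfamilies and the empty product has norm $1$, so at most $k$ applications of \eqref{eq:rec} prove the theorem. If $|\pi|=1$, then \eqref{eq:rec} is immediate. If $|\pi|=2$, it follows from the first claim of Lemma~\ref{lem:factor}. Assume from now on that $|\pi|\ge3$.

\smallskip\noindent\emph{Step 1: Test vectors as matrices.}
Choose distinct blocks $C_1,C_2$ such that every block of $\pi'=\pi\setminus\{C_1,C_2\}$ meets at most two members of $\cH$. Let $U$ be the union of the members of $\cH$. For $C\in\pi'$, choose $B(C)\in\cH$ maximizing $n_C=d_{C\cap B(C)}$. We view elements of $V_{C\cap U}$ as matrices whose rows are indexed by the modes in $C\cap B(C)$. The other modes of $C\cap U$ lie in a single member of $\cH$, so these matrices have $n_C$ rows and at most $n_C$ columns.

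For $x=(x_C)_{C\in\pi'}$, let $F(x)$ be the matrix obtained by contracting $\cA$ with $x$. Then $\norm{\cA}_\pi$ is the maximum of $\norm{F(x)}_\op$ subject to $|x_C|_2\le1$ for all $C\in\pi'$.

For integers $t\ge-1$, put $r_{C,t}=\lfloor2^t/n_C\rfloor$. For $D\in\pi'$ and $t\ge0$, let $X_{D,t}$ be the set of tuples $x$ such that
\[
\operatorname{rank}x_C\le r_{C,t}\ \ (C\in\pi'),\qquad |x_C|_2\le1\ \ (C\ne D),\qquad \norm{x_D}_\op\le(n_D/2^t)^{1/2}.
\]
These conditions also imply $|x_D|_2\le1$. With $t_*=\lceil\log_2N\rceil$, define
\[
Z_{D,t}=\max_{x\in X_{D,t}}\norm{F(x)}_\op,\qquad Z_D=\max_{0\le t\le t_*}Z_{D,t}.
\]

\smallskip\noindent\emph{Step 2: Nets.}
Consider the matrices of a given size, with both sides at most $n$, that have rank at most $r$ and norm at most $1$. The norm may be either $|\cdot|_2$ or $\norm{\cdot}_\op$. For $r=0$ this set is a single point. For $r\ge1$ it consists exactly of the products $PQ$, where $P$ has $r$ columns and $\norm{P}_\op\le1$, and $Q$ has norm at most $1$.

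The unit ball of a normed space of dimension $m$ contains a $1/(8k)$-net with at most $(17k)^m$ points. Multiplying such nets for $P$ and $Q$ gives a $1/(4k)$-net, contained in our set, with at most $(17k)^{2nr}$ points. Apply this to each coordinate of $X_{D,t}$, rescaling the coordinate $D$. Since $n_Cr_{C,t}\le2^t$, we obtain a deterministic set $Y_{D,t}\subseteq X_{D,t}$ with
\[
|Y_{D,t}|\le(17k)^{2k\cdot2^t}.
\]

Given $x\in X_{D,t}$, let $y\in Y_{D,t}$ approximate it in every coordinate. Each difference $x_C-y_C$ has rank at most $2r_{C,t}$. Its singular value decomposition splits it into two matrices of rank at most $r_{C,t}$, neither of larger norm. Replacing the coordinates one at a time, multilinearity gives $\norm{F(x)-F(y)}_\op\le2k\,Z_{D,t}/(4k)$. Therefore
\begin{equation}\label{eq:net}
Z_{D,t}\le2\max_{y\in Y_{D,t}}\norm{F(y)}_\op .
\end{equation}

\smallskip\noindent\emph{Step 3: Concentration.}
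Fix $D\in\pi'$, let $B=B(D)$, and condition on $\cS_B$. Put $\sigma=M_B^{1/2}\norm{\cS_B}_\pi$. Let $y\in Y_{D,t}$. By Lemma~\ref{lem:factor} and the inequality $n_D\le M_B$, the convex function $\cE_B\mapsto\norm{F(y)}_\op$ has mean at most $\sqrt{2L}\,\sigma$ and Lipschitz constant at most $2^{-t/2}\sigma$. For $u\ge\sqrt{32k\ln(17k)}$, a union bound with \eqref{eq:conc} and \eqref{eq:net} gives
\[
\mathbb{P}\big\{Z_D>2(\sqrt{2L}+u)\sigma\ \big|\ \cS_B\big\}
\le\sum_{t\ge0}(17k)^{2k\cdot2^t}e^{-2^tu^2/8}
\le\sum_{t\ge0}e^{-2^tu^2/16}\le2e^{-u^2/16}.
\]
Integrating over $u$ and then over $\cS_B$, we find
\begin{equation}\label{eq:ZD}
\E Z_D\lesssim L^{1/2}M_{B(D)}^{1/2}\,\E\norm{\cS_{B(D)}}_\pi .
\end{equation}

\smallskip\noindent\emph{Step 4: Summing over scales.}
Let $|x_C|_2\le1$ for all $C\in\pi'$. Fix a singular value decomposition of each $x_C$, and let $x_C^{(t)}$ be the sum of its $r_{C,t}$ leading terms. Then $x^{(-1)}=0$ and $x^{(t_*)}=x$, so
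\[
F(x)=\sum_{t=0}^{t_*}\big[F(x^{(t)})-F(x^{(t-1)})\big].
\]
Changing one coordinate at a time writes each bracket as a sum over $D\in\pi'$. In the term for $D$, the coordinate $D$ is $x_D^{(t)}-x_D^{(t-1)}$, and every other coordinate $C$ is $x_C^{(t)}$ or $x_C^{(t-1)}$.

Let $s_1\ge s_2\ge\cdots$ be the singular values of $x_D$, padded with zeros. The matrix $x_D^{(t)}-x_D^{(t-1)}$ has rank at most $r_{D,t}$ and operator norm at most $s_{r_{D,t-1}+1}$. Hence the term for $D$ has operator norm at most $\alpha_{D,t}Z_D$, where
\[
\alpha_{D,t}=(2^t/n_D)^{1/2}\,s_{r_{D,t-1}+1}.
\]
The function $s(u)=s_{\lfloor u\rfloor+1}$ is nonincreasing, and $\int_0^\infty s(u)^2\,du\le1$. With $u_t=2^{t-1}/n_D$,
\[
\alpha_{D,t}^2=2u_t\,s(u_t)^2\le4\int_{u_t/2}^{u_t}s(u)^2\,du .
\]
These intervals do not overlap, so $\sum_t\alpha_{D,t}^2\le4$. By the Cauchy--Schwarz inequality,
\[
\norm{\cA}_\pi\le2\sqrt{t_*+1}\,\sum_{D\in\pi'}Z_D .
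\]
Since $t_*+1\le2L$, \eqref{eq:ZD} now gives \eqref{eq:rec}.
\end{proof}

\begin{cor}\label{cor:random}
Let $(\pi,\tau)$ be admissible for $p=2$, with $h$ heavy blocks. If $\cE_B$, $B\in\tau$, are independent random sign tensors, then
\[
\E\Big\|\bigotimes_{B\in\tau}\cE_B\Big\|_\pi\lesssim L^h\Big(\frac{N}{\Delta(\pi,\tau)}\Big)^{1/2}.
\]
\end{cor}

\begin{proof}
A light block has at most two pieces, so its factor splits off by Lemma~\ref{lem:two}. That factor is an $a\times b$ random sign matrix with $a,b\le M_B$, and its expected norm is $O(\sqrt a+\sqrt b)$ \cite[Theorem 4.4.5]{Ver}. Apply Theorem~\ref{thm:random} to the heavy blocks, and use independence and $\prod_BM_B=N/\Delta(\pi,\tau)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
All upper bounds come from Theorem~\ref{thm:upper}. Write $\Delta=\Delta(\pi,\tau)$.

Part (a): Let $\cA$ be the outer product of the tensors given by Lemma~\ref{lem:cyclic}, one for each $B\in\tau$. Then $\norm{\cA}_{\pi,p}\le1$, while $\norm{\cA}_{\tau,p}=\Delta^{1/q}$ by \eqref{eq:product}.

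Part (b): Suppose first that $p\ge2$. Corollary~\ref{cor:random} provides an outer product $\cA$ of sign tensors with $\norm{\cA}_\pi/|\cA|_2\lesssim L^h\Delta^{-1/2}$. Since $\norm{\cA}_{\tau,p}=|\cA|_q$ by \eqref{eq:product}, Proposition~\ref{prop:sign} gives the claim.

Now let $p<2$. By Theorem~\ref{thm:random} and Proposition~\ref{prop:sign}, there is an outer product $\cS$ of sign tensors on the heavy blocks such that
\[
\norm{\cS}_{\pi,p}\lesssim L^h\,|\cS|_q\prod_{B\text{ heavy}}(M_B/d_B)^{1/q}.
\]
Form $\cA$ by appending the tensor of Lemma~\ref{lem:cyclic} on each light block. Then $\norm{\cA}_{\pi,p}\le\norm{\cS}_{\pi,p}$, and
\[
\norm{\cA}_{\tau,p}=|\cS|_q\prod_{B\text{ light}}(d_B/M_B)^{1/q}.
\]
Taking the ratio gives $L^{-h}\Delta^{1/q}\lesssim K_p(\pi,\tau)$.

Part (c): Choose $\cT_B$ attaining $\rho_2(B,\pi)$. Applying Lemma~\ref{lem:two} along the list $B_1,\dots,B_r$ gives $\norm{\bigotimes_B\cT_B}_\pi=\prod_B\norm{\cT_B}_\pi$. Now use \eqref{eq:product}.
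\end{proof}

\section{Prescribed norm landscapes and nonnegative tensors}\label{sec:landscape}

Following \cite{WDFS}, we call the function $\pi\mapsto\norm{\cA}_{\pi,p}$ the \emph{norm landscape} of $\cA$. That paper asks what the norms of the unfoldings reveal about the tensor. The random tensor in Corollary~\ref{cor:random} does not depend on $\pi$, so it is nearly extremal for many pairs at once. This yields a converse to Theorem~\ref{thm:upper} on $\Qk$, and hence on the whole lattice when $k\le8$.

\begin{thm}[Prescribed landscapes]\label{thm:landscape}
Let $1\le p\le\infty$ and $\emptyset\ne\mathcal{R}\subseteq\Qk$. Suppose that $f\colon\mathcal{R}\to(0,\infty)$ satisfies
\[
f(\tau)\le\Delta(\pi,\tau)^\theta f(\pi)\qquad\text{for all }\pi,\tau\in\mathcal{R}.
\]
Then there is a tensor $\cA\in V_{[k]}$ with $f(\pi)\le\norm{\cA}_{\pi,p}\lesssim L^2f(\pi)$ for all $\pi\in\mathcal{R}$.
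\end{thm}

\begin{proof}
Fix $\tau\in\mathcal{R}$. For $p=2$, every pair $(\pi,\tau)$ is admissible with $h\le2$. By Corollary~\ref{cor:random},
\[
\E\sum_{\pi\in\mathcal{R}}\Big(\frac{\Delta(\pi,\tau)}{N}\Big)^{1/2}\Big\|\bigotimes_{B\in\tau}\cE_B\Big\|_\pi\lesssim L^2 .
\]
Choose an outcome at which the sum is at most its mean, and put $\cA_\tau=N^{-1/q}\bigotimes_B\cE_B$. By \eqref{eq:product} and Proposition~\ref{prop:sign},
\[
\norm{\cA_\tau}_{\tau,p}=1,\qquad\norm{\cA_\tau}_{\pi,p}\lesssim L^2\Delta(\pi,\tau)^{-\theta}\quad\text{for all }\pi\in\mathcal{R}.
\]

Let $\cA=\sum_{\tau\in\mathcal{R}}\xi_\tau f(\tau)\cA_\tau$, where the $\xi_\tau$ are independent and uniform on $[-1,1]$. The triangle inequality and the hypothesis give $\norm{\cA}_{\pi,p}\lesssim L^2f(\pi)$ for every outcome.

For the lower bound, evaluate $\cA$ at test vectors attaining $\norm{\cA_\pi}_{\pi,p}$. The value is $\xi_\pi f(\pi)$ plus a quantity independent of $\xi_\pi$. Hence $\mathbb{P}\{\norm{\cA}_{\pi,p}<\delta f(\pi)\}\le\delta$. With $\delta=1/(2|\mathcal{R}|)$, some outcome avoids all these events, and $\cA/\delta$ is the required tensor.
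\end{proof}

\begin{exmp}
Let $p=2$, $k\ge3$ and $d_1=\dots=d_k=d$. The orthogonal decomposable tensor $\sum_{i=1}^de_i^{\otimes k}$ has Frobenius norm $\sqrt d$, and each of its matricizations has spectral norm $1$. Give $f$ these values at $\onek$ and at the matricizations. The hypothesis of Theorem~\ref{thm:landscape} then allows any value $f(\zerok)\in[d^{-(k-2)/2},1]$. Thus, up to logarithmic factors, these data are consistent with every spectral norm in that interval.
\end{exmp}

The random tensors of Section~\ref{sec:extremal} rely on cancellation. For nonnegative tensors the spectral inequality improves, and we can find the order of the best constant for every pair. The case $(\pi,\tau)=(\zerok,\onek)$ is due to Cao, He, Li and Wang~\cite{CHLW}. We use their estimate and their unfolded identity tensors on each block.

\begin{thm}[Nonnegative tensors]\label{thm:nonneg}
Let $K_2^+(\pi,\tau)$ be the maximum of $\norm{\cA}_\tau/\norm{\cA}_\pi$ over nonzero tensors with nonnegative entries. For all dimensions and all $\pi,\tau\in\Pk$,
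\[
2^{-k/2}\,\Gamma\le K_2^+(\pi,\tau)\le\Gamma,\qquad\text{where}\quad
\Gamma=\prod_{B\in\tau}\min\Big\{d_B^{1/4},\Big(\frac{d_B}{M_B}\Big)^{1/2}\Big\}.
\]
\end{thm}

\begin{proof}
If $\cA$ is nonnegative, the maximizers in Lemma~\ref{lem:merge} can be chosen nonnegative, and then so is $\cT$. Testing $\cT$ with coordinate vectors and with constant vectors gives
\[
|\cT|_2^2\le|\cT|_\infty|\cT|_1\le d_B^{1/2}\norm{\cT}_\pi^2 .
\]
Use the better of this bound and \eqref{eq:rho} when assembling $B$ in the proof of Theorem~\ref{thm:upper}. This proves $K_2^+\le\Gamma$.

For the lower bound, let the pieces of $B\in\tau$ have dimensions $n_1\ge\dots\ge n_{m_B}$, and put $l_j=\lfloor\log_2n_j\rfloor$. Padding with zeros changes neither norm, so we use only $2^{l_j}$ indices in the $j$th piece. Regard their binary digits as separate modes, and list all $l=\sum_jl_j$ digits piece by piece.

Put $u=\max\{l_1,\lceil l/2\rceil\}$, and pair digit $i$ with digit $i+u$ for $1\le i\le l-u$. The pairs are disjoint because $l-u\le u$. Each pair joins two different pieces because $u\ge l_1$. Place the identity matrix $I_2$ on each pair and a coordinate vector on each remaining digit.

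Let $\cA$ be the outer product of all these factors, over all $B\in\tau$. It is nonnegative, and $\norm{\cA}_\pi=1$ by Lemma~\ref{lem:two}. The block $B$ contributes to $\norm{\cA}_\tau^2$ the factor
\[
2^{l-u}=\min\{2^{l-l_1},2^{\lfloor l/2\rfloor}\}\ge2^{-m_B}\min\{d_B/M_B,\,d_B^{1/2}\}.
\]
Since $\sum_Bm_B\le k$, the lower bound follows.
\end{proof}

\section{Discussion}\label{sec:discussion}

At fixed order, the cost of changing the unfolding is bounded in terms of $\Delta(\pi,\tau)$ alone, for every $p$. Unlike \eqref{eq:old}, the bound does not grow with the dimension of a block that the two partitions share. The exponent $\min\{1/2,1-1/p\}$ cannot be lowered for any admissible pair with $\Delta>1$ as the dimensions grow together. On $\Qk$, Theorem~\ref{thm:landscape} also shows that inequalities involving three or more of these operator norms can gain only logarithmic factors over the pairwise ones.

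The smallest pair not covered by Theorem~\ref{thm:lower} consists of the rows and columns of a $3\times3$ array, with $p>3/2$. Up to relabeling, it is the only such pair for $k=9$. For arbitrary pairs, Theorems~\ref{thm:upper} and~\ref{thm:nonneg} give
\[
2^{-k/2}\Delta(\pi,\tau)^{1/4}\le K_2(\pi,\tau)\le\Delta(\pi,\tau)^{1/2}.
\]
We expect the upper exponent to be correct for every fixed pair, in line with the conjecture of \cite{MY}, but we have not proved this. It would follow if Theorem~\ref{thm:random} held without its hypothesis on $\pi$. The limit of two exceptional blocks comes from the matrix Khintchine inequality \eqref{eq:nck}, so the question is related to the search for tensor versions of that inequality \cite{BGJLR}. We also do not know whether the logarithmic factors in Theorem~\ref{thm:lower}(b) can always be removed.

\end{document}
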